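\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the sure screening property for covariate-dependent extreme value index estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yoshida and Umezu proposed to screen covariates for the extreme value index with a large-bandwidth conditional Pickands estimator.
Their main theorem states that all active covariates are retained, apart from an exponentially small probability.
This paper gives a short proof based on one Chernoff bound on the uniform scale and the triangle inequality.
The argument uses no expansion of the smoothed quantiles or of the utilities, and it improves the exponent from $k^{1-2\eta}h^{-4}$ to $k^{1-\eta}h^{-4}$.
One correction is unavoidable.
We show by a counterexample that the theorem is false as printed, because the bias of the Pickands estimator can by itself satisfy the minimum signal condition.
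We prove the stated conclusion under a bias condition of the best possible order.
\end{abstract}

\section{Introduction}

The extreme value index (EVI) measures how heavy the tail of a distribution is; see de Haan and Ferreira~\cite{dehaan06}.
Pickands~\cite{pickands75} estimated it from three high quantiles, and Daouia et al.~\cite{daouia11,daouia13} studied kernel versions for an EVI that depends on covariates.
With many covariates, one first has to discard most of them.
Sure independence screening (SIS), due to Fan and Lv~\cite{fan08}, does so by computing a marginal utility for each covariate.

Yoshida and Umezu~\cite{yu24} developed SIS for the EVI, using a kernel Pickands estimator whose bandwidth tends to infinity.
Their main result, Theorem 3 of \cite{yu24}, is the sure screening property.
Their proof, which is the only one we know, uses seven lemmas.
It expands the smoothed survival function, the smoothed quantile function and the population utility.
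It then carries Bernstein's inequality from survival functions to quantiles and on to the Pickands estimator, and finally splits the error of the utility into five terms.

In this paper, we replace that chain by two elementary lemmas.
After the response is transformed to the uniform scale, a weighted quantile is the point where a monotone sum of independent variables changes sign.
The mean of this sum has a slope bounded from below, simply because the weights are close to one.
Hence one Chernoff bound locates the quantile.
The Pickands estimator is a fixed smooth function of three such quantiles, up to a second-order error.
Since the square root of the utility is a norm, the triangle inequality finishes the proof.

The proof also exposes a bias term that is missing from Lemma 2 of \cite{yu24}.
Because of this term, Theorems 2--4 of \cite{yu24} do not hold under their printed assumptions.
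We therefore prove the main theorem with a corrected bias condition, and we show that the order of this condition cannot be improved.
The argument also covers the printed theorem whenever that lemma and a density relation used in \cite{yu24} are valid.

The tools are classical.
Locating a root through the sign of a monotone estimating function is the device of Huber~\cite{huber64}, and Serfling~\cite[Section 2.3.2]{serfling80} derived exponential bounds for sample quantiles in this way.
The quantile transform was applied to the Pickands estimator by Dekkers and de Haan~\cite{dekkers89} and to general tail functionals by Drees~\cite{drees98}.
Boucheron and Thomas~\cite{boucheron15} used it to obtain concentration inequalities for the Hill estimator, and G\"osgens et al.~\cite{gosgens26} studied large deviations of the Hill and Pickands estimators.
A supplementary result below uses the grid argument of Bahadur~\cite{bahadur66}.

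Section 2 recalls the screening procedure, and Section 3 states the results.
Section 4 gives the counterexample, and Section 5 contains a brief discussion.
The theorems are proved in the Appendix.

\section{Screening for the extreme value index function}

\subsection{Conditional Pickands estimator}

Let $(Y_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X)\in\mathbb{R}\times[0,1]^p$, where $X=(X^{(1)},\ldots,X^{(p)})$.
Let $k<n/4$ be a positive integer.
For a survival function $S$, put $U(t)=\sup\{y:S(y)\geq 1/t\}$ and
\[
\Pi(S)=\log_2\frac{U(n/k)-U(n/(2k))}{U(n/(2k))-U(n/(4k))},
\]
with an arbitrary value if one of the differences vanishes.
Given a kernel $K$, a bandwidth $h$, an index $j$ and a point $z\in[0,1]$, write $W=K((z-X^{(j)})/h)$, and let $W_i$ be the same function of $X_i$.
The weighted survival functions are
\[
\hat{S}_j(y\mid z)=\frac{\sum_{i=1}^n W_iI(Y_i\geq y)}{\sum_{i=1}^n W_i},\qquad
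S_j(y\mid z)=\frac{E[WI(Y\geq y)]}{E[W]}.
\]
They define the conditional Pickands estimator $\hat{\gamma}_j(z)=\Pi(\hat{S}_j(\cdot\mid z))$ and its population version $\gamma_j(z)=\Pi(S_j(\cdot\mid z))$.
The choice $W\equiv1$ gives the ordinary Pickands estimator $\hat{\gamma}_0$ and its population version $\gamma_{0,k}=\Pi(S_0)$, where $S_0(y)=P(Y\geq y)$.

\subsection{Screening procedure}

Let $\gamma(x)$ be the EVI of $Y$ given $X=x$.
The active set ${\cal M}$, assumed nonempty, consists of the indices $j$ such that $\gamma(x)$ depends on $x^{(j)}$.
For nonrandom points $z_1,\ldots,z_N\in(0,1)$ and a threshold $\lambda_n$, the procedure of \cite{yu24} computes
\[
\hat{d}_j=\frac{1}{N}\sum_{\ell=1}^N\{\hat{\gamma}_j(z_\ell)-\hat{\gamma}_0\}^2,\qquad
\widehat{\cal M}=\{j:h^4\hat{d}_j>\lambda_n\}.
\]
The law of $Y$ and the kernel are fixed, while $k$, $h$, $p$, $N$ and ${\cal M}$ may depend on $n$.
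We take $N\geq2$, only to keep the logarithms in the rate conditions away from zero; see Remark 2.

\section{Asymptotic properties}

Let $U_0(t)=\sup\{y:S_0(y)\geq1/t\}$.
Conditions (C1)--(C5) are numbered as in \cite{yu24}.

\begin{enumerate}
\item[(C1)] The standard second-order condition of \cite[Section 2.3]{dehaan06} holds: for all $y>0$,
\[
\lim_{t\to\infty}\frac{\{U_0(ty)-U_0(t)\}/a_0(t)-(y^{\gamma_0}-1)/\gamma_0}{A_0(t)}=D(y).
\]
Here $\gamma_0\in\mathbb{R}$, $a_0>0$ is regularly varying with index $\gamma_0$, and $A_0(t)\to0$.
For $\gamma_0=0$, read $(y^{\gamma_0}-1)/\gamma_0$ as $\log y$.
\item[(C2)] $Y$ takes values in an open interval on which it has a continuous positive density $f_0$.
\item[(C3)] There is $K_0>0$ such that $|K(u)-1|\leq K_0u^2$ near zero.
\end{enumerate}

Our (C3) is weaker than the condition in \cite{yu24}, which asks for symmetry and four derivatives.
We use (C1) through its textbook local uniformity \cite[Theorem 2.3.6]{dehaan06}: after $a_0$ is replaced, if necessary, by an asymptotically equivalent function,
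\begin{align}
\frac{U_0(ty)-U_0(t)}{a_0(t)}=\frac{y^{\gamma_0}-1}{\gamma_0}+O(|A_0(t)|)\label{Uniform}
\end{align}
uniformly for $y$ in compact subsets of $(0,\infty)$.
With $A_n=|A_0(n/k)|$, the asymptotic regime of \cite{yu24} is
\begin{align}
h\to\infty,\qquad k\to\infty,\qquad k/n\to0,\qquad h^2A_n\to0.\label{Regime}
\end{align}
The proof in \cite{yu24} also uses the von Mises-type relation
\begin{align}
a_0(t)\sim1/\{tf_0(U_0(t))\},\qquad t\to\infty.\label{Mises}
\end{align}
We assume (\ref{Mises}) only where this is said explicitly.

The population utility of \cite{yu24}, written $d_{j,k,h}$ there, and its recentered version are
\[
d_j=\frac{1}{N}\sum_{\ell=1}^N\{\gamma_j(z_\ell)-\gamma_0\}^2,\qquad
d_j^\circ=\frac{1}{N}\sum_{\ell=1}^N\{\gamma_j(z_\ell)-\gamma_{0,k}\}^2.
\]
The basic estimate concerns their square roots.

\begin{theorem}\label{Root}
Assume {\rm (C1)--(C3)} and {\rm (\ref{Regime})}.
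There are constants $L$ and $n_0$ such that, for $n\geq n_0$, nonempty $J\subseteq\{1,\ldots,p\}$ and $0<\varepsilon\leq1/10$,
\begin{align}
\max_{j\in J}|\hat{d}_j^{1/2}-d_j^{1/2}|\leq L(\varepsilon+A_n)\label{RootBound}
\end{align}
with probability at least $1-12|J|N\exp(-k\varepsilon^2/160)$.
Under {\rm (\ref{Mises})}, the same probability bound holds for
\begin{align}
\max_{j\in J}|\hat{d}_j^{1/2}-(d_j^\circ)^{1/2}|\leq L\varepsilon.\label{RootCentered}
\end{align}
\end{theorem}

For screening, we need conditions on the sizes of the signal and of the bias.

\begin{enumerate}
\item[(C4)] $\min_{j\in{\cal M}}h^4d_j>Ck^{-\eta}$, where $C>0$ and $0<\eta<1/2$ are constants.
\item[(C5)] $h^4d_j<ck^{-\eta}$ for all $j\notin{\cal M}$, where $0<c<C$ is a constant.
\item[(C6)] $k^{\eta/2}h^2A_n\to0$.
\end{enumerate}

Condition (C6) is the correction to \cite{yu24}.
It says that the squared bias $h^4A_n^2$ is of smaller order than the signal level in (C4).
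Write $x_n=k^{1-2\eta}h^{-4}$.
The main result is the following.

\begin{theorem}\label{Screening}
Assume {\rm (C1)--(C4)}, {\rm (C6)} and {\rm (\ref{Regime})}, and let $\lambda_n<\delta Ck^{-\eta}$ with $0<\delta<1$.
There is $c_1>0$ such that, for all large $n$,
\begin{align}
P({\cal M}\subseteq\widehat{\cal M})&\geq1-12|{\cal M}|N\exp(-c_1k^{1-\eta}h^{-4}),\label{Sharp}\\
P({\cal M}\subseteq\widehat{\cal M})&\geq1-\exp[-\{x_n-\log(|{\cal M}|N)\}].\label{Printed}
\end{align}
In particular, $P({\cal M}\subseteq\widehat{\cal M})\to1$ if $x_n/\log(|{\cal M}|N)\to\infty$.
All these conclusions hold without {\rm (C6)} if {\rm (\ref{Mises})} holds and {\rm (C4)} is imposed on $d_j^\circ$ in place of $d_j$.
\end{theorem}

Inequality (\ref{Printed}) is the conclusion of Theorem 3 of \cite{yu24}, with $C^*=1$.
Inequality (\ref{Sharp}) gains a factor $k^\eta$ in the exponent.

\vspace{3mm}

\noindent{\bf Remark 1}
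The correction loses no case in which the argument of \cite{yu24} is valid.
That argument uses (\ref{Mises}) and Lemma 2 of \cite{yu24}, which implies $\hat{\gamma}_0-\gamma_0=O_P(k^{-1/2})$.
Under (\ref{Mises}), Lemmas \ref{Quantile} and \ref{Smooth} below give $\hat{\gamma}_0-\gamma_{0,k}=O_P(k^{-1/2})$.
So the two together force $\beta_n=|\gamma_{0,k}-\gamma_0|=O(k^{-1/2})$.
Now $|d_j^{1/2}-(d_j^\circ)^{1/2}|\leq\beta_n$, so (\ref{RootCentered}) allows us to replace $A_n$ by $\beta_n$ in (\ref{RootBound}), and hence in (C6).
Finally, $k^{\eta/2}h^2\beta_n=O((k^\eta x_n)^{-1/2})$ tends to zero along those $n$ with $x_n>\log2$, and (\ref{Printed}) is trivial for all other $n$.
The same computation shows that the usual assumption $k^{1/2}A_n=O(1)$ is enough for (\ref{Printed}), without (\ref{Mises}).

\vspace{3mm}

\noindent{\bf Remark 2}
Theorem \ref{Root} and (\ref{Sharp}) also hold for $N=1$.
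So does (\ref{Printed}), provided that $|{\cal M}|\geq2$ or that $x_n$ is bounded away from zero.
The proofs are unchanged.

\vspace{3mm}

Theorem \ref{Root} also gives a corrected form of the consistency result, Theorem 4 of \cite{yu24}, under a weaker restriction on the dimension.

\begin{theorem}\label{Consistency}
Assume {\rm (C1)--(C6)}, {\rm (\ref{Regime})} and $k^{1-\eta}h^{-4}/\log(pN)\to\infty$.
If $\lambda_n=c^*k^{-\eta}$ with $c<c^*<C$, then $P({\cal M}=\widehat{\cal M})\to1$.
\end{theorem}

Yoshida and Umezu deduce screening from a deviation bound for the utilities themselves, Theorem 2 of \cite{yu24}.
Our proofs of Theorems \ref{Root}--\ref{Consistency} bypass it.
For completeness, we prove it under its original assumptions, with the bias term restored.

\begin{theorem}\label{Deviation}
Assume {\rm (C1)--(C3)} and {\rm (\ref{Regime})}.
There is a constant $L$ such that, for any $C>0$ and $0<\eta<1/2$, and for all large $n$,
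\[
P\left(h^4\max_{1\leq j\leq p}|\hat{d}_j-d_j|>Ck^{-\eta}+Lh^2A_n\right)\leq\exp[-\{x_n-\log(pN)\}].
\]
The term $Lh^2A_n$ can be omitted if $k^\eta h^2A_n\to0$.
\end{theorem}

\section{Counterexample}

We show that (C6) cannot be dropped.
The construction uses a familiar weakness of marginal screening (see Fan and Lv~\cite{fan08}): covariates can be jointly active and marginally uninformative.
The point is that (C4) fails to exclude this situation.

Let $X$ be uniform on $[0,1]^2$.
Put $\gamma(x)=1$ if $x^{(1)}$ and $x^{(2)}$ lie on the same side of $1/2$, and $\gamma(x)=1/2$ otherwise.
Let
\[
P(Y\geq y\mid X=x)=y^{-1/\gamma(x)},\qquad y\geq1.
\]
Then ${\cal M}=\{1,2\}$.
Given either coordinate, $\gamma(X)$ takes its two values with equal probability.
Hence each $X^{(j)}$ is independent of $Y$, and $S_0(y)=(y^{-1}+y^{-2})/2$.
Solving a quadratic equation gives
\[
U_0(t)=\frac{t+\sqrt{t^2+8t}}{4}=\frac{t}{2}+1-\frac{2}{t}+O(t^{-2}).
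\]
Thus (C1), (C2) and (\ref{Mises}) hold with $\gamma_0=1$, $a_0(t)=t/2$, $A_0(t)=t^{-2}$ and $D(y)=4(1-1/y)$.
With $t=n/k$ and $\kappa=24/\log2$, we have
\[
\gamma_{0,k}=\log_2\frac{t/4+2/t+O(t^{-2})}{t/8+4/t+O(t^{-2})}=1-\kappa A_n(1+o(1)).
\]
By independence, $\gamma_j(z)=\gamma_{0,k}$ for all $z$.
Therefore $d_j^\circ=0$, whereas $d_j\sim\kappa^2A_n^2$.

Take $K(u)=(1-u^2)I(|u|\leq1)$, any fixed $N\geq2$, and
\[
\eta=1/4,\qquad k=\lfloor n^{8/9}\rfloor,\qquad h=n^{1/18}.
\]
Then $h^2A_n\sim n^{-1/9}\to0$, $x_n\sim n^{2/9}\to\infty$ and $k^{\eta/2}h^2A_n\to1$.
It follows that $k^\eta h^4d_j\to\kappa^2$.
So (C4) holds for large $n$ with $C=\kappa^2/2$, and (C5) is vacuous.
With $\lambda_n=Ck^{-\eta}/4$, $\delta=1/2$ and $c=C/8$, every assumption of Theorems 2--4 of \cite{yu24} is satisfied.

However, (\ref{RootCentered}), with $\varepsilon$ a large multiple of $k^{-1/2}$, gives $\hat{d}_j=O_P(1/k)$.
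Hence $k^\eta h^4\hat{d}_j=O_P(n^{-4/9})$, and
\[
P(\widehat{\cal M}=\emptyset)\to1,\qquad P(h^4|\hat{d}_1-d_1|>Ck^{-\eta})\to1.
\]
This contradicts all three theorems.
It also shows that (C6) cannot be relaxed to $k^{\eta/2}h^2A_n=O(1)$.
With $h=n^{1/18}\log n$, the same computation gives a contradiction for every value of $C$.

\section{Discussion}

The proof of the sure screening property uses the large bandwidth only to keep the weights close to one.
The expansion of the utility in Theorem 1 of \cite{yu24} helps to interpret the signal, but it is not needed to control the estimation error.

The need for (C6) comes from the centering.
The statistic $\hat{d}_j$ compares two Pickands estimators with the same $k$, so their common bias cancels.
The quantity $d_j$ compares a Pickands functional with the limit $\gamma_0$, so the bias remains.
When $A_0$ decays slowly, (C6) is restrictive, and the last statement of Theorem \ref{Screening} suggests formulating the signal condition through $d_j^\circ$.

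\subsection*{Appendix: Proofs of Theorems}

Let $W$ be either $1$ or one of the weights $K((z-X^{(j)})/h)$, and put $b=K_0h^{-2}$.
By (C3) and (\ref{Regime}), we may assume that $n\geq5k$ and that $|W-1|\leq b\leq1/100$ for all these weights.
Constants and $O$-terms are uniform in $j$ and $z$, and $\|\cdot\|$ is the maximum norm.

We use the following form of Chernoff's bound.
If $\xi_1,\ldots,\xi_n$ are independent copies of $\xi$ with $|\xi|\leq2$, $nE[\xi]\geq\mu$ and $nE[\xi^2]\leq\sigma^2$, where $0<\mu\leq\sigma^2$, then
\begin{align}
P\left(\sum_{i=1}^n\xi_i\leq0\right)\leq\exp\left(-\frac{\mu^2}{4\sigma^2}\right).\label{Chernoff}
\end{align}
Indeed, $e^{-x}\leq1-x+x^2$ for $|x|\leq1$.
Hence $(E[e^{-\tau\xi}])^n\leq\exp(-\tau\mu+\tau^2\sigma^2)$ for $\tau=\mu/(2\sigma^2)\leq1/2$, and Markov's inequality applies.

We now pass to the uniform scale.
By (C2), $T=(n/k)S_0(Y)$ is uniform on $(0,n/k)$, and $Y=Q(T)$, where $Q(u)=U_0(n/(ku))$ is continuous and strictly decreasing.
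For $m\in\{1,2,4\}$, define
\[
g_m(u)=W\{I(T\leq u)-mk/n\},\qquad G_m(u)=nE[g_m(u)],
\]
and let $\hat{G}_m(u)$ be the sum of the $n$ sample copies of $g_m(u)$.
Both $G_m$ and $\hat{G}_m$ are nondecreasing and right-continuous, negative at $0$ and positive at $n/k$.
Let $q_m$ and $\hat{q}_m$ be the first points at which they are nonnegative.

The weighted empirical survival function at $Q(u)$ is at least $mk/n$ exactly when $\hat{G}_m(u)\geq0$.
So its quantile at $t=n/(mk)$ is $Q(\hat{q}_m)$.
In the same way, the population quantile is $Q(q_m)$.
Write $q=(q_1,q_2,q_4)$ and $\hat{q}=(\hat{q}_1,\hat{q}_2,\hat{q}_4)$, and mark the case $W\equiv1$ by a superscript $0$, so that $q^0=(1,2,4)$.
With
\[
\Gamma_n(u_1,u_2,u_4)=\log_2\frac{Q(u_1)-Q(u_2)}{Q(u_2)-Q(u_4)},
\]
we have the exact identities
\begin{align}
\hat{\gamma}_j(z)=\Gamma_n(\hat{q}),\quad\gamma_j(z)=\Gamma_n(q),\quad\hat{\gamma}_0=\Gamma_n(\hat{q}^0),\quad\gamma_{0,k}=\Gamma_n(q^0).\label{Identities}
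\end{align}

\begin{lemma}\label{Quantile}
We have $\|q-q^0\|\leq9b$ and, for $0<\varepsilon\leq1/10$,
\[
P(\|\hat{q}-q\|>\varepsilon)\leq6\exp(-k\varepsilon^2/160).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Quantile}]
For $0\leq u<v\leq n/k$, we have $G_m(v)-G_m(u)=nE[WI(u<T\leq v)]$, and so
\begin{align}
(1-b)k\leq\frac{G_m(v)-G_m(u)}{v-u}\leq(1+b)k.\label{Slope}
\end{align}
In particular, $G_m(q_m)=0$.
Since $E[g_m^0(m)]=0$, we have $|G_m(m)|=n|E[(W-1)g_m^0(m)]|\leq2bmk\leq8bk$.
Then (\ref{Slope}) gives $|q_m-m|\leq9b$.

Next take $\xi=\pm g_m(q_m\pm\varepsilon)$, with matching signs.
By (\ref{Slope}), $nE[\xi]\geq k\varepsilon/2$.
Also, for $0<u<5$,
\begin{align}
nE[g_m(u)^2]\leq(1+b)^2(u+m)k\leq10k.\label{Moment}
\end{align}
By (\ref{Chernoff}), the inequalities $\hat{G}_m(q_m-\varepsilon)<0<\hat{G}_m(q_m+\varepsilon)$ fail with probability at most $2\exp(-k\varepsilon^2/160)$.
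When they hold, $|\hat{q}_m-q_m|\leq\varepsilon$.
Summing over $m$ completes the proof.
\end{proof}

Let $\Gamma$ be defined as $\Gamma_n$, with $Q$ replaced by $\psi(u)=(u^{-\gamma_0}-1)/\gamma_0$ (or $-\log u$ if $\gamma_0=0$).
Then $\Gamma(q^0)=\gamma_0$.
Let ${\cal B}=\{u\in\mathbb{R}^3:\|u-q^0\|\leq1/4\}$.

\begin{lemma}\label{Smooth}
The function $\Gamma$ is smooth on ${\cal B}$.
There is a constant $L_0$ such that, on ${\cal B}$, $\Gamma$ is $L_0$-Lipschitz and $|\Gamma_n-\Gamma|\leq L_0A_n$ for large $n$.
Under {\rm (\ref{Mises})}, $L_0$ can be chosen so that $\Gamma_n$ is also $L_0$-Lipschitz on ${\cal B}$ for large $n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Smooth}]
The function $\Gamma_n$ is unchanged if $Q$ is replaced by $\psi_n=\{Q-Q(1)\}/a_0(n/k)$.
By (\ref{Uniform}), $\psi_n=\psi+O(A_n)$ uniformly on $[3/4,17/4]$.
On the compact box ${\cal B}$, the differences $\psi(u_1)-\psi(u_2)$ and $\psi(u_2)-\psi(u_4)$ are smooth and bounded away from zero.
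Taking logarithms proves the claims about $\Gamma$ and $\Gamma_n-\Gamma$.

Relation (\ref{Mises}) says that $tU_0'(t)\sim a_0(t)$.
Regular variation holds uniformly on compact sets \cite[Theorem B.1.4]{dehaan06}, so $\psi_n'(u)\to-u^{-\gamma_0-1}$ uniformly on $[3/4,17/4]$.
Hence the gradient of $\Gamma_n$ is bounded on ${\cal B}$, uniformly in large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Root}]
Apply Lemma \ref{Quantile} to $W\equiv1$ and to the $|J|N$ weights with $j\in J$ and $z\in\{z_1,\ldots,z_N\}$.
With the stated probability, $\|\hat{q}-q\|\leq\varepsilon$ for all of them.
All these vectors then lie in ${\cal B}$, because $9b+\varepsilon<1/4$.
By (\ref{Identities}) and Lemma \ref{Smooth},
\[
|\hat{\gamma}_j(z_\ell)-\gamma_j(z_\ell)|\leq L_0(\varepsilon+2A_n),\qquad|\hat{\gamma}_0-\gamma_0|\leq L_0(\varepsilon+A_n).
\]
The triangle inequality for the norm $(N^{-1}\sum_\ell v_\ell^2)^{1/2}$ on $\mathbb{R}^N$ gives (\ref{RootBound}) with $L=3L_0$.
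Under (\ref{Mises}), both $|\hat{\gamma}_j(z_\ell)-\gamma_j(z_\ell)|$ and $|\hat{\gamma}_0-\gamma_{0,k}|$ are at most $L_0\varepsilon$, which gives (\ref{RootCentered}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Screening}]
Use Theorem \ref{Root} with $J={\cal M}$ and $\varepsilon=\theta k^{-\eta/2}h^{-2}$, where $2L\theta=\sqrt{C}-\sqrt{\delta C}$.
By (C6), $A_n\leq\varepsilon\leq1/10$ for large $n$.
On the event (\ref{RootBound}), condition (C4) gives, for every $j\in{\cal M}$,
\[
h^2\hat{d}_j^{1/2}>(\sqrt{C}-2L\theta)k^{-\eta/2}=(\delta Ck^{-\eta})^{1/2}.
\]
Hence $j\in\widehat{\cal M}$, and (\ref{Sharp}) holds with $c_1=\theta^2/160$.

Inequality (\ref{Printed}) is trivial unless $x_n>\log(|{\cal M}|N)\geq\log2$.
In that case $12\exp(-c_1k^\eta x_n)\leq\exp(-x_n)$ for large $k$, so (\ref{Printed}) follows from (\ref{Sharp}).
For the last statement, use (\ref{RootCentered}) in place of (\ref{RootBound}).
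\end{proof}

\begin{proof}[Proof of Theorem \ref{Consistency}]
Repeat the preceding argument with $J=\{1,\ldots,p\}$ and $2L\theta=\min\{\sqrt{C}-\sqrt{c^*},\sqrt{c^*}-\sqrt{c}\}$.
The event (\ref{RootBound}) has probability tending to one.
On it, $h^4\hat{d}_j>\lambda_n$ for $j\in{\cal M}$ by (C4), and $h^4\hat{d}_j<\lambda_n$ for $j\notin{\cal M}$ by (C5).
\end{proof}

The screening results are now proved.
The remaining lemma is used only for Theorem \ref{Deviation}.
It exploits the cancellation between the errors of $\hat{\gamma}_j(z)$ and $\hat{\gamma}_0$.

\begin{lemma}\label{Paired}
There is a constant $L_1$ such that, for large $n$, every $j$ and $z$, and $0<s\leq1/10$,
\[
|\{\hat{\gamma}_j(z)-\hat{\gamma}_0\}-\{\gamma_j(z)-\gamma_0\}|\leq L_1(bs+A_n)
\]
with probability at least $1-31b^{-1}\exp(-kbs^2/80)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Paired}]
Put $\Delta=q-q^0$ and $r=bs$.
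For each $m$, consider the at most $5/b$ grid points $u\in m+r\mathbb{Z}$ with $|u-m|\leq2s$.
For such $u$, let $v=u+\Delta_m\pm4r\in(0,5)$ and, with matching signs,
\[
\xi=\pm\{g_m(v)-g_m^0(u)\}=\pm\{(W-1)g_m^0(v)+I(T\leq v)-I(T\leq u)\}.
\]
Since $G_m(q_m)=0$ and $G_m^0(u)=k(u-m)$, (\ref{Slope}) and (\ref{Moment}) give
\begin{align*}
nE[\xi]&\geq k\{4r-b(2s+4r)\}\geq kr,\\
nE[\xi^2]&\leq20b^2k+2(9b+4r)k\leq20bk.
\end{align*}
Apply (\ref{Chernoff}) to these at most $30/b$ variables, and Lemma \ref{Quantile} to $W\equiv1$.
With the stated probability, all the corresponding sums are positive and $\|\hat{q}^0-q^0\|\leq s$.

On this event, choose consecutive grid points with $u-r<\hat{q}_m^0\leq u$.
Then
\[
\hat{G}_m(u+\Delta_m-5r)<\hat{G}_m^0(u-r)<0\leq\hat{G}_m^0(u)<\hat{G}_m(u+\Delta_m+4r).
\]
Thus $\|\hat{q}-\hat{q}^0-\Delta\|\leq5bs$, and the points $\hat{q}$, $\hat{q}^0$ and $\hat{q}^0+\Delta$ lie in ${\cal B}$.
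The first and second derivatives of $\Gamma$ are bounded on ${\cal B}$, and $\|\Delta\|\,\|\hat{q}^0-q^0\|\leq9bs$.
Therefore
\[
\Gamma(\hat{q})-\Gamma(\hat{q}^0)=\Gamma(\hat{q}^0+\Delta)-\Gamma(\hat{q}^0)+O(bs)=\Gamma(q)-\Gamma(q^0)+O(bs).
\]
The claim follows from (\ref{Identities}) and Lemma \ref{Smooth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Deviation}]
By Lemmas \ref{Quantile} and \ref{Smooth} and (\ref{Regime}), $\gamma_j(z)-\gamma_0=O(b+A_n)=O(h^{-2})$.
Apply Lemma \ref{Paired} to all $pN$ weights and factor each difference of squares in $\hat{d}_j-d_j$.
For some constant $L$, this gives
\[
P\left(h^4\max_j|\hat{d}_j-d_j|>L(s+h^2A_n)\right)\leq31pNb^{-1}\exp(-kbs^2/80).
\]
For $s=Ck^{-\eta}/L$, the right-hand side is $31K_0^{-1}pNh^2\exp(-c_2h^2x_n)$ with a constant $c_2>0$.
We may assume $x_n>\log2$, since otherwise there is nothing to prove.
As $h\to\infty$, the bound is then at most $pN\exp(-x_n)$ for large $n$.
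For the last statement, apply the result with $C/2$ in place of $C$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bahadur66}
Bahadur, R. R. (1966). A note on quantiles in large samples. {\it Ann. Math. Statist.} {\bf 37}, 577--580.

\bibitem{boucheron15}
Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. {\it Electron. J. Stat.} {\bf 9}, 2751--2792.

\bibitem{daouia11}
Daouia, A., Gardes, L., Girard, S. and Lekina, A. (2011). Kernel estimators of extreme level curves. {\it TEST} {\bf 20}, 311--333.

\bibitem{daouia13}
Daouia, A., Gardes, L. and Girard, S. (2013). On kernel smoothing for extremal quantile regression. {\it Bernoulli} {\bf 19}, 2557--2589.

\bibitem{dehaan06}
de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: An Introduction}. Springer, New York.

\bibitem{dekkers89}
Dekkers, A. L. M. and de Haan, L. (1989). On the estimation of the extreme-value index and large quantile estimation. {\it Ann. Statist.} {\bf 17}, 1795--1832.

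\bibitem{drees98}
Drees, H. (1998). On smooth statistical tail functionals. {\it Scand. J. Statist.} {\bf 25}, 187--210.

\bibitem{fan08}
Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\it J. R. Stat. Soc. Ser. B} {\bf 70}, 849--911.

\bibitem{gosgens26}
G\"osgens, M., van Parys, B. P. G. and Zwart, B. (2026). Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127.

\bibitem{huber64}
Huber, P. J. (1964). Robust estimation of a location parameter. {\it Ann. Math. Statist.} {\bf 35}, 73--101.

\bibitem{pickands75}
Pickands, J. (1975). Statistical inference using extreme order statistics. {\it Ann. Statist.} {\bf 3}, 119--131.

\bibitem{serfling80}
Serfling, R. J. (1980). {\it Approximation Theorems of Mathematical Statistics}. Wiley, New York.

\bibitem{yu24}
Yoshida, T. and Umezu, Y. (2024). Sure independence screening for covariate-dependent extreme value index estimation. arXiv:2410.15705.

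\end{thebibliography}

\end{document}
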